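# Sparse Kernel SVMs with Relative Error via Damped Cutting-Plane Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close a kernel SVM with $k$ basis vectors can come to the optimal primal objective $o^*$. Joachims and Yu bound the excess of their Cutting-Plane Subspace Pursuit method by $C(\delta\sqrt{2C}+\epsilon_0)$, where $\delta$ is a projection error, and stochastic gradient methods achieve $O(C^2/k)$. We show that a damped form of subspace pursuit has a relative error that does not depend on $C$. Given a constant-factor preimage routine, it comes within a factor $1+\varepsilon$ of the objective of every rule $u$ using $O(1+\|u\|_1/\varepsilon)$ basis vectors, where $\|u\|_1$ is the total weight of $u$. The known greedy bound for the hinge loss is quadratic in both $\|u\|_1$ and $1/\varepsilon$. Without any assumption on preimages, we obtain excess $O((o^*)^2/k)$ in polynomial time once $k$ is a large enough multiple of $o^*$. We also give kernel-dependent refinements and matching lower bounds.

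## 1 Introduction

A kernel classifier $\sum_{j=1}^k\beta_jK(b_j,x)$ costs $k$ kernel evaluations per prediction. One therefore wants to know how much of the SVM objective is lost by keeping $k$ small. Joachims and Yu [1] proposed Cutting-Plane Subspace Pursuit (CPSP), which chooses the basis vectors $b_j$ during training and allows them to lie outside the training set. Their Theorem 2 states that if CPSP stops with precision $\epsilon_0$, and its cutting planes are within distance $\delta$ of the span of the basis, then its objective $o$ satisfies

$$o-o^*\le C\big(\delta\sqrt{2C}+\epsilon_0\big).\tag{1}$$

This leaves two questions open. First, (1) does not say how many basis vectors are needed, and $\delta$ can be of order $k^{-1/2}$ for every choice of basis. Second, both (1) and the $O(C^2/k)$ bound for stochastic gradient methods deteriorate as $C$ grows, even when the problem has a solution of small objective or small weight.

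This paper answers both questions with an algorithm we call *Damped Subspace Pursuit*. CPSP discards the part of a cutting plane that lies outside the current subspace. We shrink that part instead. Let $P$ be the primal objective, and let $\|u\|_1$ be the least total absolute weight of an expansion of $u$ over the allowed basis vectors. We prove that, simultaneously for all $u$,

$$o\le\Big(1+O\big(\|u\|_1/k\big)\Big)P(u)\tag{2}$$

whenever the relative error term is at most one. The exact solution has weight at most $2o^*$, so in particular

$$o-o^*=O\big((o^*)^2/k\big).\tag{3}$$

Since $o^*\le C$, this improves on $C^2/k$ by the factor $(C/o^*)^2$, which is unbounded. Bound (2) goes further, because a nearly optimal rule with general basis vectors can have weight of order $\sqrt{o^*}$. No method confined to the training set can match (2) in that case. For the RBF kernel on the unit ball, we also show that two general basis vectors reduce the worst-case excess from order $\gamma(o^*)^2/k$ to the optimal order $\gamma^2(o^*)^2/k$ when $\gamma\le1$.

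Bound (2) assumes that the preimage problem is solved within a constant factor over the allowed basis vectors. This takes polynomial time for any explicit finite candidate set and for the quadratic kernel. We do not solve it for the RBF kernel over all of $\Re^N$. Bound (3) and its refinements need no such assumption. Our results concern sparsity and solution quality, and we claim no improvement in training time.

## 2 Related Work

Stochastic gradient methods such as Pegasos [2] add at most one training vector per step. With weighted averaging, their expected excess after $k$ steps is at most $8C^2/(k+1)$ [3]. To our knowledge, this is the best earlier order for the hinge-loss objective with a general bounded kernel. Nyström methods [4] choose the basis in advance, and their excess is at most of order $C^2/n$ times the spectral error of the approximate kernel matrix [5]. Such bounds use the spectrum of the sample but keep the factor $C^2$. Our algorithm can start from any Nyström basis, and then both guarantees hold.

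Relative error is known for the hard margin and the squared hinge loss, through coresets for polytope distance [6, 7]. Bound (3) has the same order in the hard-margin limit. For the ordinary hinge loss, the vertices of the corresponding polytope are dense cutting planes, so a coreset does not directly give a sparse rule. Cotter et al. [8] compress a given $w$ to $O(\|w\|^2)$ training vectors and bound the resulting classification error by the hinge loss of $w$.

Greedy methods compete with every rule of small weight. For Lipschitz losses, Shalev-Shwartz et al. [9] show that $O(\|u\|_1^2/\epsilon_0^2)$ features suffice for excess loss $\epsilon_0$, and that this is tight for general features. Bound (2) does better because the available features include the kernel functions of the training points. The reduced set method [10] and the non-convex formulation of Wu et al. [11] also use general basis vectors, but rely on local optimization.

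| Analysis | Order of the excess objective |
|---|---|
| CPSP bound (1), with $\delta\approx k^{-1/2}$ | $C^{3/2}/\sqrt k$ |
| Stochastic gradient [2, 3] | $C^2/k$ |
| Greedy selection [9], against $u$ (loss term) | $C\Vert u\Vert_1/\sqrt k$ |
| This paper, against $u$ | $P(u)\Vert u\Vert_1/k$ |
| This paper, against the optimum | $(o^*)^2/k$ |

Several ingredients come from earlier work. The decay of the greedy residual in Hilbert norm is classical [12]. The further factor $k^{-1/2}$ in the uniform norm comes from an energy argument used in greedy kernel interpolation [13] and tensor approximation [14]. Our rescaling step is close to that of [8]. Damping is a form of Moreau smoothing, which was combined with Frank–Wolfe methods in [15]. The use of maximal volume together with restricted invertibility in Theorem 3 is close to [16].

## 3 Cutting-Plane Training of Kernel SVMs

Let $K$ be a kernel on $\mathcal X$ with $K(x,x)\le1$, feature map $\phi$, and Hilbert space $\mathcal H$. We write $w(x)=\langle w,\phi(x)\rangle$.

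### 3.1 The Training Problem

For a sample $(x_1,y_1),\dots,(x_n,y_n)$ with $y_i\in\{-1,+1\}$, the SVM without offset minimizes

$$P(w)=\tfrac12\|w\|^2+C\,R(w),\qquad R(w)=\frac1n\sum_{i=1}^n\max\{0,1-y_iw(x_i)\}.$$

Denote the minimizer by $w^*$, so that $o^*=P(w^*)$. Since $R(0)=1$ and $R(w)\ge\max\{0,1-\|w\|\}$, we have $\frac12\min\{1,C\}\le o^*\le C$.

Each $c\in\{0,1\}^n$ defines a cutting plane

$$\bar\Psi=\frac1n\sum_ic_iy_i\phi(x_i),\qquad\bar\Delta=\frac1n\sum_ic_i.$$

Let $Q$ be the convex hull of the pairs $(C\bar\Psi,C\bar\Delta)$. Then

$$C\,R(w)=\max_{(g,s)\in Q}\;s-\langle w,g\rangle .$$

The dual problem maximizes $s-\frac12\|g\|^2$ over $Q$. For any $\zeta>0$, the cutting-plane algorithm finds a primal solution and a dual feasible point with duality gap at most $\zeta$, in a number of iterations polynomial in $C$ and $1/\zeta$ [17, 18]. It accesses the feature space only through inner products.

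### 3.2 Basis Vectors and Preimages

Basis vectors come from a *candidate set* $\mathcal Z\subseteq\mathcal X$ that contains the training inputs. Define

$$\|u\|_1=\inf\Big\{\sum_j|\beta_j|:\ u=\sum_j\beta_j\phi(b_j),\ b_j\in\mathcal Z\Big\},\qquad\|r\|_\infty=\sup_{b\in\mathcal Z}|r(b)|,$$

where the sums are finite and $\inf\emptyset=\infty$. Then $\|u\|_\infty\le\|u\|\le\|u\|_1$ and $|\langle u,r\rangle|\le\|u\|_1\|r\|_\infty$.

A *preimage routine of quality* $\tau\in(0,1]$ takes $r$ and returns $b\in\mathcal Z$ with $|r(b)|\ge\tau\|r\|_\infty$. For the RBF kernel, maximizing $|r(b)|$ is exactly the preimage problem $\min_{\beta,b}\|r-\beta\phi(b)\|^2$ of [1]. For finite $\mathcal Z$, a scan gives $\tau=1$.

Every cutting plane satisfies

$$\|\bar\Psi\|_1\le\bar\Delta.\tag{4}$$

This turns a uniform error in the rule into a relative error in the loss.

**Lemma 1.** *If $\|z-v\|_\infty\le\eta<1$, then $R\big(v/(1-\eta)\big)\le R(z)/(1-\eta)$.*

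*Proof.* By (4), $\langle z-v,\bar\Psi\rangle\le\eta\bar\Delta$. Hence $(1-\eta)\bar\Delta-\langle v,\bar\Psi\rangle\le\bar\Delta-\langle z,\bar\Psi\rangle$. Divide by $1-\eta$ and maximize over the cutting planes. □

## 4 Damped Subspace Pursuit

Why should a non-smooth loss allow an error of order $1/k$? Suppose first that a good rule $u$ of weight $A$ is known, and that $\tau=1$. Let $r_t$ be the residual of $u$ after projection onto the first $t$ basis vectors, and take a preimage of $r_t$ as the next one. Then

$$\|r_t\|^2=\langle u,r_t\rangle\le A\|r_t\|_\infty,\qquad\|r_{t+1}\|^2\le\|r_t\|^2-\|r_t\|_\infty^2 .$$

These inequalities give $\|r_t\|^2\le A^2/(t+1)$. Summing the second one over $\lfloor k/2\rfloor\le t\le k$ then shows that $\|r_t\|_\infty\le2A/k$ for some $t\le k$. For $k>2A$, Lemma 1 yields a $k$-term rule with objective at most $P(u)/(1-2A/k)^2$.

The difficulty is that $u$ is unknown. We cannot simply substitute $w^*$, whose weight may be far larger. CPSP instead takes its residuals from the cutting planes of the projected problem. That problem has no curvature in the dual directions outside the subspace, so the argument above does not show progress. Damping restores just enough curvature.

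Algorithm 1 starts from a finite-dimensional subspace $V_0$. Throughout, $\rho\in(0,1]$ is a number with

$$\operatorname{dist}(\phi(b),V_0)\le\rho\quad\text{for all }b\in\mathcal Z.$$

The default is $V_0=\{0\}$ and $\rho=1$. As in [1], $\hat\Psi$ denotes the projection of $\bar\Psi$ onto the current subspace.

---

**Algorithm 1** Damped Subspace Pursuit

1. Input: sample, $C$, $k$, $V_0$, $\varepsilon\in(0,1]$, $\theta\in(0,\frac12]$, preimage routine of quality $\tau$.
2. For $t=0,\dots,k-1$:
   - Run the cutting-plane algorithm to duality gap $\zeta=(\tau\varepsilon/64)^2$, using the Gram matrix $H_{ij}=(1-\theta)\langle\hat\Psi_i,\hat\Psi_j\rangle+\theta\langle\bar\Psi_i,\bar\Psi_j\rangle$ and the rule $\sum_i\alpha_i[(1-\theta)\hat\Psi_i+\theta\bar\Psi_i]$.
   - Let $b_{t+1}$ be a preimage of $\tilde r_t=\sum_i\alpha_i(\bar\Psi_i-\hat\Psi_i)$, where $\alpha$ is the dual solution.
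   - Set $V_{t+1}=V_t+\operatorname{span}\phi(b_{t+1})$.
3. Return $V_k$.

---

We measure a subspace by $o(V)=\min_{w\in V}P(w)$. A final cutting-plane run with $\theta=0$, which is CPSP with a frozen basis, attains this value to any desired precision without adding basis vectors.

### 4.1 Damping the Cutting Planes

Fix a finite-dimensional $V\supseteq V_0$ with orthogonal projection $\Pi$. For $\theta\in(0,1]$, put $M=\Pi+\theta(I-\Pi)$. Step 2 trains an ordinary SVM with feature map $M^{1/2}\phi$. By the minimax theorem, its optimal value is

$$F(V)=\min_z\ \tfrac12\langle z,M^{-1}z\rangle+C\,R(z)=\max_{(g,s)\in Q}D_V(g,s),$$

where $D_V(g,s)=s-\frac12\langle g,Mg\rangle$. Let $(g,s)$ be an exact maximizer and let $r=(I-\Pi)g$. The minimizer is $z=Mg=\Pi g+\theta r$.

**Lemma 2.** *With $F=F(V)$, the following hold.*

1. *$D_V(g',s')\le F-\frac\theta2\|g'-g\|^2$ for all $(g',s')\in Q$.*
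2. *$\|g\|_1\le2F$ and $\|r\|_\infty\le2\rho^2F$.*
3. *If $\eta=\theta\|r\|_\infty<1$, then $o(V)\le F/(1-\eta)^2$.*
4. *If $u=u_1+u_2$ and $\|u_1\|_1<\infty$, then $F\le P(u)+\|u_1\|_1\|r\|_\infty+\|u_2\|^2/(2\theta)$.*

*Proof.* For part 1, expand the quadratic $D_V$ around its maximizer. The linear term is non-positive on $Q$, and $M\succeq\theta I$.

For part 2, the primal expression gives $F\ge\frac12\langle g,Mg\rangle$. Hence $s=F+\frac12\langle g,Mg\rangle\le2F$, and (4) gives $\|g\|_1\le s$. For $b\in\mathcal Z$,

$$|r(b)|=|\langle(I-\Pi)g,(I-\Pi)\phi(b)\rangle|\le\rho^2\|g\|_1.$$

For part 3, apply Lemma 1 with $v=\Pi g$. Since $\|v\|^2\le\langle z,M^{-1}z\rangle$, we get $P(v/(1-\eta))\le F/(1-\eta)^2$.

For part 4,

$$\begin{aligned}P(u)&\ge\tfrac12\|u\|^2+s-\langle u,\Pi g\rangle-\langle u,r\rangle\\&\ge s-\tfrac12\|\Pi g\|^2-\langle u,r\rangle\\&=F+\tfrac\theta2\|r\|^2-\langle u_2,r\rangle-\langle u_1,r\rangle\\&\ge F-\|u_2\|^2/(2\theta)-\|u_1\|_1\|r\|_\infty.\qquad\square\end{aligned}$$

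For $\theta=1$ the damped problem is the original SVM, so part 2 gives

$$\|w^*\|_1\le2o^*.\tag{5}$$

### 4.2 Extending the Set of Basis Vectors

Adding a point at which the residual is large decreases $F$ by a definite amount, however the dual solution reacts.

**Lemma 3.** *For $b\in\mathcal Z$ and $V'=V+\operatorname{span}\phi(b)$,*

$$F(V)-F(V')\ge\frac{\theta(1-\theta)}{2\rho^2}\,r(b)^2 .$$

*Proof.* If $\phi(b)\in V$, both sides vanish. Otherwise let $e$ be the unit vector in the direction of $(I-\Pi)\phi(b)$. Then $|\langle g,e\rangle|\ge|r(b)|/\rho$. For every $(g',s')\in Q$, Lemma 2(1) gives

$$\begin{aligned}D_{V'}(g',s')&=D_V(g',s')-\tfrac{1-\theta}2\langle g',e\rangle^2\\&\le F(V)-\tfrac\theta2\langle g'-g,e\rangle^2-\tfrac{1-\theta}2\langle g',e\rangle^2\\&\le F(V)-\tfrac{\theta(1-\theta)}2\langle g,e\rangle^2 .\end{aligned}$$

The last step maximizes over the real number $\langle g',e\rangle$. □

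## 5 Theoretical Analysis

We first bound the number of iterations for a fixed damping parameter, and then derive a guarantee against all rules at once. The constants have not been optimized.

The proof uses parts 3 and 4 of Lemma 2 from opposite sides. While $F$ is well above $P(u)$, the residual is large because $u$ is good. Once $F$ is near or below $P(u)$, the residual stays large unless the subspace already contains a good rule.

**Theorem 1.** *Let $u=u_1+u_2\in\mathcal H$ and $A=\|u_1\|_1+4\|u_2\|^2/\varepsilon$. If $4\theta P(u)\ge A$ and*

$$k\ge1+\frac{2112\,\rho^2\,\theta P(u)}{\tau^2\varepsilon},$$

*then Algorithm 1 returns a subspace with $o(V_k)\le(1+\varepsilon)P(u)$.*

*Proof.* Suppose not. Then $o(V_t)>(1+\varepsilon)P(u)$ for all $0\le t\le k$. Let $r_t$ be the exact residual for $V_t$, and put

$$L=\theta P(u),\quad\eta_t=\theta\|r_t\|_\infty,\quad f_t=\frac{F(V_t)}{P(u)},\quad d_t=f_t-1-\frac{3\varepsilon}4,\quad h_t=|d_t|+\frac\varepsilon4 .$$

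*The residual is large.* We have $\|u_1\|_1\le4L$ and $\|u_2\|^2\le\varepsilon L$. So Lemma 2(4) gives $f_t\le1+4\eta_t+\varepsilon/2$, that is, $4\eta_t\ge\varepsilon/4+d_t$.

We also have $4\eta_t\ge1+\varepsilon-f_t=\varepsilon/4-d_t$. This is immediate if $\eta_t\ge1$ or $f_t\ge1+\varepsilon$. Otherwise Lemma 2(3) gives

$$\eta_t\ge1-\sqrt{\frac{f_t}{1+\varepsilon}}\ge\frac{1+\varepsilon-f_t}{2(1+\varepsilon)}\ge\frac{1+\varepsilon-f_t}4 .$$

Together,

$$4\eta_t\ge h_t\ge\varepsilon/4.\tag{6}$$

*The computed preimage is good.* Let $t<k$. By Lemma 2(1), $\theta\le\frac12$ and (6),

$$\|\tilde r_t-r_t\|\le\sqrt{2\zeta/\theta}\le\frac{\tau\varepsilon}{64\theta}\le\frac\tau4\|r_t\|_\infty .$$

Therefore $|r_t(b_{t+1})|\ge\tau\|r_t\|_\infty-2\|\tilde r_t-r_t\|\ge\tau\eta_t/(2\theta)$. Lemma 3 and (6) now give

$$d_t-d_{t+1}\ge\frac{\tau^2\eta_t^2}{16L\rho^2}\ge\kappa h_t^2,\qquad\kappa=\frac{\tau^2}{256L\rho^2}.\tag{7}$$

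*Counting the steps.* The sequence $d_t$ decreases, and $0<1/h_t\le4/\varepsilon$.

If $d_{t+1}>0$, then (7) says $h_{t+1}\le h_t(1-\kappa h_t)$, so $1/h_{t+1}\ge1/h_t+\kappa$. Hence fewer than $1+4/(\kappa\varepsilon)$ indices have $d_t>0$.

If $d_t\le0$, then $f_t\le2$, and Lemma 2(2) gives $\eta_t\le4L\rho^2$. By (6), $\kappa h_t\le1/16$. Now (7) says $h_{t+1}\ge h_t(1+\kappa h_t)$, so

$$\frac1{h_{t+1}}\le\frac1{h_t}-\frac\kappa{1+\kappa h_t}\le\frac1{h_t}-\frac{16\kappa}{17}.$$

Hence fewer than $1+17/(4\kappa\varepsilon)$ indices have $d_t\le0$.

Adding the two counts gives $k+1<2+33/(4\kappa\varepsilon)=2+2112L\rho^2/(\tau^2\varepsilon)$, a contradiction. □

The next theorem is our main result. It replaces (1) and requires no knowledge of $u$.

**Theorem 2.** *Run Algorithm 1 with $\theta=\frac12$ and with each smaller power of two that is at least $\varepsilon/(16C)$. Let $V$ be the returned subspace with the least $o(V)$. For every $u=u_1+u_2\in\mathcal H$,*

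$$k\ge1+\frac{1056\,\rho^2}{\tau^2}\left(\frac{\|u_1\|_1}{\varepsilon}+\frac{4\|u_2\|^2}{\varepsilon^2}\right)\quad\Longrightarrow\quad o(V)\le(1+\varepsilon)P(u).\tag{8}$$

*Moreover, the run with $\theta=\frac12$ alone satisfies*

$$k\ge1+\frac{1056\,\rho^2o^*}{\tau^2\varepsilon}\quad\Longrightarrow\quad o(V_k)\le(1+\varepsilon)o^*.\tag{9}$$

*Proof.* By (5), Theorem 1 applies with $\theta=\frac12$ and $u=u_1=w^*$. This gives (9).

For (8), define $A$ as in Theorem 1. If $A\ge2P(u)$, then $A\ge o^*$ and (9) gives the claim. If $(1+\varepsilon)P(u)\ge C$, the rule $w=0$ suffices.

In the remaining case, $C(1-\|u\|)\le P(u)<C/(1+\varepsilon)$, so $\|u\|>\varepsilon/2$. Thus $\|u_1\|_1\ge\varepsilon/4$ or $\|u_2\|\ge\varepsilon/4$, and either implies $A\ge\varepsilon/4$. Let $\theta$ be the power of two with

$$\frac A{4P(u)}\le\theta<\frac A{2P(u)}.$$

It lies in $[\varepsilon/(16C),\frac12]$, so it is one of the values tried. Theorem 1 applies to that run, with $\theta P(u)<A/2$. □

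Taking $u_2=0$ gives (2). Taking $\mathcal Z$ to be the training set, with $\tau=\rho=1$, turns (9) into (3). The term in $u_2$ shows that $u$ need only be close to a rule of small weight.

Theorem 2 also compares with the best rule on a given number $m$ of basis vectors, the non-convex problem studied in [11]. If such a rule $u$ has a Gram matrix with least eigenvalue $\lambda>0$, then $\|u\|_1\le\sqrt{2mP(u)/\lambda}$. For the kernel $\langle x,x'\rangle^2$ with $\mathcal Z$ the unit ball, no eigenvalue condition is needed. There $\|\cdot\|_1$ is the nuclear norm, so $\|u\|_1\le\sqrt{2mP(u)}$, and a preimage is an extreme eigenvector. Thus $O(1+\sqrt{mP(u)}/\varepsilon)$ basis vectors suffice and can be found in polynomial time.

Each run makes $k$ preimage calls and otherwise takes time polynomial in $n$, $k$, $C$ and $1/(\tau\varepsilon)$. Unlike CPSP, it uses the full kernel matrix. This can be avoided by training on a random subsample of size $O(1+C/\epsilon_0^2)$. With constant probability, the loss then changes by at most $\epsilon_0$ uniformly over $\|w\|\le\sqrt{2C}$ [19]. This adds $3C\epsilon_0$ to the objective bound in (8) and leaves $k$ unchanged.

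Bound (9) extends to structural SVMs, since its proof uses only (4) and the fact that $(0,0)$ is a cutting plane. Suppose the joint feature map is a sum of clique features of norm at most one, each label occurs in at most $d$ cliques, and the loss is the Hamming loss. With the clique features as candidates, $\|\bar\Psi\|_1\le2d\bar\Delta$. Dividing the joint feature map by $2d$ and multiplying $C$ by $4d^2$ restores (4) and scales the objective by $4d^2$. So $O(1+d^2o^*/\varepsilon)$ clique features suffice.

It remains to choose $V_0$ so that $\rho$ is small. Let $\Lambda_m\le1$ be the supremum, over all choices of $m$ points of $\mathcal X$, of the least eigenvalue of their kernel matrix. We use the following case of the restricted invertibility theorem [20, Theorem 2]: an $8m\times8m$ orthogonal projection matrix of rank $4m$ has an $m\times m$ principal submatrix with least eigenvalue at least $1/8$.

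**Theorem 3.** *Let $\mathcal Z$ be finite. In polynomial time one can select at most $8m$ candidates whose span is within distance $\sqrt{32\Lambda_m}$ of $\phi(b)$ for every $b\in\mathcal Z$. Consequently, for an absolute constant $c$, a total of $k\ge16$ basis vectors gives objective at most $(1+\varepsilon)P(u)$ for every $\varepsilon\in(0,1]$ with*

$$\varepsilon\ge c\,\|u\|_1\,\Lambda_{\lfloor k/16\rfloor}/k .$$

*Proof.* If $\phi(\mathcal Z)$ spans at most $8m$ dimensions, take a basis. Otherwise select $8m$ points greedily by volume, and exchange single points as long as this more than doubles the determinant of their kernel matrix $G$. The greedy volume is within a factor $(8m)!$ of the maximum [21], so there are $O(m\log(2m))$ exchanges.

Let $\rho>0$ be the largest distance of a candidate from the final span. Exchanging the $i$-th point for $b$ multiplies $\det G$ by $(G^{-1})_{ii}$ times the squared distance of $\phi(b)$ from the span of the other points. Hence $\rho^2(G^{-1})_{ii}\le2$ for every $i$, and $\operatorname{tr}G^{-1}\le16m/\rho^2$.

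It follows that at least $4m$ eigenvalues of $G$ are at least $\rho^2/4$. So $G\succeq(\rho^2/4)U$ for an orthogonal projection $U$ of rank $4m$. Restricted invertibility gives $\Lambda_m\ge\rho^2/32$.

For the last claim, take $m=\lfloor k/16\rfloor$ and apply Theorem 2 with $\lfloor k/2\rfloor$ further basis vectors. □

For the RBF kernel $K(x,x')=\exp(-\gamma\|x-x'\|^2)$, general basis vectors allow a starting subspace of dimension $N+1$ at the cost of two points. We use the feature map

$$\phi(x)=e^{-\gamma\|x\|^2}\bigoplus_{j\ge0}\sqrt{(2\gamma)^j/j!}\;x^{\otimes j}.\tag{10}$$

Its components of degree $j\ge2$ have total squared norm $\nu(2\gamma\|x\|^2)$. Here $\nu(t)=1-(1+t)e^{-t}$ is increasing and at most $t^2/2$.

**Theorem 4.** *For the RBF kernel with $\|x_i\|\le1$ and $\varepsilon\in(0,1]$, a rule with $O(1+\nu(2\gamma)\,o^*/\varepsilon)$ basis vectors and objective at most $(1+\varepsilon)o^*$ can be computed in polynomial time.*

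*Proof.* Let $\mathcal Z$ be the training set, and let $V_0$ consist of the components of degree $0$ and $1$ in (10). We may take $\rho^2=\nu(2\gamma)$ and $\tau=1$. By (9) with accuracy $\varepsilon/3$, followed by the final cutting-plane run, we find a rule of objective at most $(1+\varepsilon/2)o^*$. It is a combination of the stated number of training vectors and one element of $V_0$.

That element equals $\beta\phi(0)+\frac d{dt}\phi(tv)\big|_{t=0}$ for some $\beta\in\Re$ and $v\in\Re^N$. Replace the derivative by $(\phi(tv)-\phi(0))/t$. This uses the two basis vectors $0$ and $tv$, and changes the rule by $O(t\gamma\|v\|^2)$ in norm. Since $P$ is Lipschitz on bounded sets, a small enough $t$ adds at most $\varepsilon o^*/2$. □

## 6 Lower Bound Analysis

We now ask which parts of these guarantees could be improved by any algorithm. Two standard facts are used. First, $w=\sum_i\alpha_iy_i\phi(x_i)$ with $0\le\alpha_i\le C/n$ is optimal if all margins $y_iw(x_i)$ are at most one, with equality whenever $\alpha_i<C/n$. Second, strong convexity gives

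$$P(f)-o^*\ge\tfrac12\|f-w^*\|^2.\tag{11}$$

**Is the Dependence on the Kernel Right?** By (5), Theorem 3 gives excess $O((o^*)^2\Lambda_{\lfloor k/16\rfloor}/k)$ with training vectors. For every kernel and large $k$, this is optimal up to constant factors in the bound and in $k$.

**Theorem 5.** *For every kernel, every $k\ge C^2/2$ and every $0\le\lambda<\Lambda_{2k}$, there is a sample on which each rule $f$ with $k$ training vectors has*

$$P(f)-o^*\ge\frac{\lambda C^2}{8k}\ge\frac{\lambda(o^*)^2}{8k}.$$

*Proof.* Take $n=2k$ points whose kernel matrix has least eigenvalue at least $\lambda$. By averaging over signs, there are labels with $\|\sum_iy_i\phi(x_i)\|^2\le n$. Then $w=\frac Cn\sum_iy_i\phi(x_i)$ has norm at most one, so $w=w^*$. At least $k$ coefficients of $f-w^*$ have absolute value $C/n$. Hence $\|f-w^*\|^2\ge\lambda kC^2/n^2$, and (11) applies. □

The remaining examples use the RBF kernel and the points $x_i=\ell e_i\in\Re^n$. Their kernel matrix is $(1-q)I+q\mathbf 1\mathbf 1^T$, where $q=e^{-2\gamma\ell^2}$ can be any number in $(0,1)$. Put

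$$S=\frac1{q+(1-q)/n},\qquad w^\circ=\frac Sn\sum_i\phi(x_i).$$

Then $w^\circ(x_i)=1$ and $\|w^\circ\|^2=S$. If all labels are positive and $C\ge S$, then $w^*=w^\circ$ and $o^*=S/2$. Every value $S\in[2,n)$ is attained by some $q\le\frac12$.

**Can General Basis Vectors Do Better?** The next theorem shows that Theorem 4 and bound (3) are optimal even with arbitrary basis vectors. For (3), this holds however large $C/o^*$ is.

**Theorem 6.** *Consider the RBF kernel.*

*(a) If $2k\ge C$, there is a sample in the unit ball on which every rule with $k$ arbitrary basis vectors has excess at least $\nu(2\gamma)C^2/(8k)$. Every rule with $k$ training vectors has excess at least $(1-e^{-2\gamma})C^2/(8k)$.*

*(b) If $\omega\ge1$, $C\ge2\omega$ and $k>\omega$, there is a sample with $o^*=\omega$ on which every rule with $k$ arbitrary basis vectors has excess at least $\omega^2/(14k)$.*

*Proof.* Let $n=2k$ and $w=\alpha\sum_iy_i\phi(x_i)$ with $\alpha>0$. For $j\ge2$, view the degree-$j$ component in (10) as an $n\times n^{j-1}$ matrix. For $w$, this matrix has $n$ equal singular values, with square $\alpha^2q(2\gamma\ell^2)^j/j!$. For a rule $f$ with $k$ basis vectors, it has rank at most $k$. Applying the Eckart–Young theorem and summing over $j\ge2$ gives

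$$\|f-w\|^2\ge k\alpha^2\,\nu(2\gamma\ell^2).\tag{12}$$

For (a), take $\ell=1$, balanced labels and $\alpha=C/n$. All margins equal $(1-q)C/n\le1$, so $w=w^*$. The first claim follows from (11) and (12). The second follows as in Theorem 5, since the least eigenvalue of the kernel matrix is $1-e^{-2\gamma}$.

For (b), take positive labels and $S=2\omega$, so that $\alpha=\omega/k$. Since $q\le\frac12$, we have $\nu(2\gamma\ell^2)\ge\nu(\ln2)>1/7$. Now use (11) and (12). □

With $\alpha=1/n$, inequality (12) also shows that the first cutting plane of CPSP can be at distance of order $k^{-1/2}$ from the span of any $k$ basis vectors.

**Is the Rate Right for Rules of Small Weight?** The relative error $\|u\|_1/k$ in (2) cannot be improved in general, even when the weight is much smaller than the objective.

**Theorem 7.** *Let $S\ge2$, $C\ge6S$ and $k>S/2$, and let $\mathcal Z$ be the training set. For the RBF kernel there is a sample with $\|w^*\|_1\le S$ and $o^*\ge2C/3$ on which every rule $f$ with $k$ candidates has $P(f)\ge\big(1+S/(48k)\big)o^*$.*

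*Proof.* Take the $2k$ points above with this value of $S$. Include each point twice with label $+1$ and once with label $-1$. For every real $t$,

$$\tfrac23\max\{0,1-t\}+\tfrac13\max\{0,1+t\}\ge\tfrac23+\tfrac13|t-1|,$$

with equality at $t=1$. Let $E(f)$ be the mean of $|f(x_i)-1|$ over the $2k$ points. We have

$$\tfrac12\|f\|^2-\tfrac12\|w^\circ\|^2\ge\langle w^\circ,f-w^\circ\rangle\ge-S\,E(f).$$

So $P(f)-P(w^\circ)\ge(C/3-S)E(f)\ge CE(f)/6$ for all $f$. In particular, $w^*=w^\circ$ and $o^*\ge2C/3$.

Now let $f$ be supported on a set $J$ of $k$ of the points, with coefficient sum $\beta$. Put $z=q\beta$ and $\sigma=(1-q)/(qk)$. Then $f$ equals $z$ at the points outside $J$ and has mean $z(1+\sigma)$ on $J$. Therefore

$$E(f)\ge\frac{|z-1|+|z(1+\sigma)-1|}2\ge\frac{\sigma}{2(1+\sigma)}=\frac{1-q}{2(qk+1-q)}\ge\frac S{8k},$$

using $q\le\frac12$ and $qk+1-q\le2k/S$. Since $C\ge o^*$, the claim follows. □

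**Are Candidates Outside the Training Set Needed?** In the last example, Theorem 2 guarantees $O(\sqrt\omega/\varepsilon)$ basis vectors once the origin is a candidate. Every method confined to the training set needs order $\omega/\varepsilon$.

**Theorem 8.** *Let $\omega\ge1$, $C\ge4\omega$ and $0<\varepsilon\le\frac12$, and suppose $0\in\mathcal Z$. For the RBF kernel there are a sample and a rule $u$ with $P(u)=\omega\le(1+\varepsilon)o^*$ and $\|u\|_1\le\sqrt{2\omega}$, such that objective $(1+\varepsilon)P(u)$ cannot be reached with fewer than $\omega/(2\varepsilon)$ training vectors.*

*Proof.* Take positive labels, $q=1/(2\omega)$ and $n\ge2\omega/\varepsilon$. Then $o^*=S/2\ge\omega/(1+\varepsilon)$. The rule $u=\phi(0)/\sqrt q$ equals one on the sample, so it has the stated objective and weight.

Let $f$ use $k\ge1$ training vectors. We may assume $k\le n/2$, since otherwise $k>\omega/\varepsilon$. With $z$ and $\sigma$ as in the previous proof, Cauchy–Schwarz gives $\|f\|^2\ge z^2(1+\sigma)/q$. Counting only the loss on the unused points,

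$$P(f)\ge\frac1q\left(\frac{z^2(1+\sigma)}2+1-z\right)\ge\omega\left(1+\frac\sigma{1+\sigma}\right).$$

So $P(f)\le(1+\varepsilon)\omega$ forces $\sigma\le2\varepsilon$, that is, $k\ge(1-q)/(2q\varepsilon)\ge\omega/(2\varepsilon)$. □

## 7 Conclusions

Damping the cutting planes turns subspace pursuit into a method with a relative-error guarantee. The number of basis vectors is linear in $1/\varepsilon$ and in the weight of the competing rule, with no further dependence on $C$, the sample size or the dimension. In particular, $O(1+o^*/\varepsilon)$ basis vectors always suffice, and this order is optimal even for arbitrary basis vectors. It remains open whether undamped CPSP satisfies the same bound, and whether the bound can be reached with the $O(nk)$ kernel evaluations that CPSP uses outside its preimage routine.
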